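# Training on a Private Join Without Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one learn from a privately joined dataset with an ordinary training routine, one that does not accept negative example weights? Cook, Shyani and Mishra showed how a sender can publish a differentially private count sketch that any receiver can join with and train on. Their receiver gives some examples negative weight. This paper determines exactly how much accuracy is lost without such weights. For every bounded loss and every privacy parameter there is an explicit *floor* on the excess loss. Any error above the floor is achieved from the count sketch with a constant number of calls to the trainer. Any error below it requires $e^{\Theta(d)}$ calls on worst-case classes of $e^d$ models, whatever private data the sender publishes. For general joins, the floor is zero exactly when some positive weighting of the labels gives all predictions the same total loss. For the capped cross-entropy of the original experiments, at $\varepsilon=1$, the floor exceeds the loss of uniform guessing.

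## 1 Introduction

A company has a routine that trains a model on any labelled dataset, and a hospital has published a private sketch of the labels. Can the company turn the sketch into training data for its routine? If one training run is not enough, do more runs help?

**The Repository Setting.** In the model of Cook, Shyani and Mishra [4], a sender S holds a dataset $D_S$ of pairs $(\mathtt{id},y)$ with $y\in\{1..k\}$ and publishes one differentially private sketch of it. A receiver R holds a dataset $D_R$ of pairs $(\mathtt{id},x)$ and a class $\mathcal F$. R wants an $f\in\mathcal F$ that nearly minimizes the sum of $f(x,y)$ over the join.

Algorithm 3 of [4] passes every pair $(x,y)$ to an optimizer, with a weight read from the sketch. Some weights are negative. This can destroy convexity, and it forced the authors to cap the cross-entropy in their experiments. Their Appendix E proposes a *difference sketch* that produces an unweighted dataset, but gives no accuracy guarantee at finite $\varepsilon$. We ask what the best possible scheme without negative weights achieves.

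**Problem statement.** A *trainer* for $\mathcal F$ takes examples with nonnegative weights and returns a member of $\mathcal F$ of least weighted loss, breaking ties arbitrarily.

**Problem 1.1.** *S may publish any $\varepsilon$-differentially private function of $D_S$. R may compute without limit and may evaluate every function the trainer returns, but has no other access to $\mathcal F$. How many calls does R need to output a member of $\mathcal F$ with a given excess loss on the join?*

Without privacy, one call gives excess zero. With privacy and signed weights, one call gives excess tending to zero as the datasets grow. Any limit we find therefore comes from the two restrictions together.

**Contributions.** We define two numbers $\mu_{\rm seq}\le\mu_{\rm par}$ that depend only on the loss and on $\varepsilon$ (Definition 4.1). For $n=|D_R|$ rows and classes of size $e^d$, with $\ln n\ll d\ll n$, the worst-case answer to Problem 1.1 is as follows.

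| Target excess loss per row | Calls chosen sequentially | Calls chosen in parallel |
|---|---|---|
| above $\mu_{\rm par}$ | $1$ | $1$ |
| between $\mu_{\rm seq}$ and $\mu_{\rm par}$ | $O(1)$ | $e^{\Theta(d)}$ |
| between $0$ and $\mu_{\rm seq}$ | $e^{\Theta(d)}$ | $e^{\Theta(d)}$ |

(1) **Method.** A retraining algorithm approaches $\mu_{\rm seq}$ using the unmodified count sketch and unweighted datasets (Thm. 5.2). (2) **Lower bound.** No private sketch lets R go below the floors with subexponentially many calls (Thm. 6.1). In this sense the count sketch is optimal for all losses at once. (3) **Examples.** We characterize the losses whose floor is zero, and compute the floor for squared loss, capped cross-entropy and arbitrary bounded losses (§7).

## 2 Related Work

**Noisy Labels.** Unbiased corrections for label noise use negative coefficients [15], and negative empirical risk is a known practical problem [9]. Losses whose sum over the labels is constant tolerate uniform noise without correction [7, 17], and a bounded sum gives a bounded bias [18]. Long and Servedio [11] show that convex potential boosters can fail under random noise. These works analyze a specified noise and training procedure. We optimize over all private mechanisms and all adaptive ways of building training sets. We are not aware of an earlier lower bound or exact threshold for that problem.

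**Privacy and Oracles.** Neel, Roth and Wu [16] build private learners from optimization oracles and prove a barrier for perturbed empirical risk minimizers. Menart and Nikolov [13] prove lower bounds on gradient queries in private convex optimization. Neither lower bound concerns the sign of the weights. The multi-stage label privacy method of Ghazi et al. [6] retrains using per-row priors, as ours does. There the priors determine how the labels are randomized, which a published sketch does not allow.

**Borrowed Techniques.** Our algorithm follows the uninformed player's strategy in repeated games with incomplete information [1]. That strategy rests on Blackwell approachability [2], which we implement with multiplicative weights [5]. The lower bound uses the observation of McGregor et al. [12] that privacy keeps each row unpredictable given the others. It also uses a block argument for lower tails due to Montgomery-Smith [14], as applied to random polytopes in [10]. The importance of extreme likelihood ratios is familiar from local privacy [8].

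## 3 Preliminaries

**Notation.** Inequalities between vectors are coordinatewise. We write $e_1,\dots,e_k$ for the standard basis of $\mathbf R^k$ and $\mathbf 1$ for its sum, and we set $e_0=0$.

**Joins.** R has rows $(\mathtt{id}_i,x_i)$ for $i=1..n$. The *state* $y_i$ is the label of $\mathtt{id}_i$ in $D_S$, or $0$ if that identity is absent. The set of states is $\mathcal Y=\{0..k\}$ for *general joins*. It is $\mathcal Y=\{1..k\}$ for *complete joins*, where each of R's identities is promised to occur in $D_S$. Results apply to both unless stated otherwise.

**Losses.** A loss is a nonempty compact set $\mathcal L\subseteq[0,1]^k$, with one vector for each possible prediction, listing its loss on each label. For instance, classification error is $\{\mathbf 1-e_j: 1\le j\le k\}$. Let $K$ be the convex hull of $\mathcal L$. We identify $f\in\mathcal F$ with the vectors $f_i=(f(x_i,1),\dots,f(x_i,k))\in\mathcal L$, and put

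$$L(f)=\frac1n\sum_i\langle e_{y_i},f_i\rangle .$$

This is $\mathrm{SumOverJoin}_{D_R,D_S}(f)/n$ in the notation of [4]. The *excess* of $f$ is $L(f)-L(f_{\rm opt})$, where $f_{\rm opt}$ minimizes $L$ over $\mathcal F$.

**Calls.** A call is a list $w=(w_1,\dots,w_n)$ of nonnegative vectors in $\mathbf R^k$. The trainer returns a minimizer of $\langle w,f\rangle=\sum_i\langle w_i,f_i\rangle$. A *parallel* receiver chooses all its calls before seeing any answer.

**Differential Privacy.** As in [4], privacy is pure: adding or removing a row of $D_S$ changes the probability of any set of outputs by a factor of at most $e^\varepsilon$, where $\varepsilon>0$. Fix an output and all rows but one. The likelihoods of that row's states, divided by the likelihood of state $0$, then form a vector in

$$\Lambda=\{\lambda\in\mathbf R^{\{0..k\}}:\ \lambda_0=1,\ \ e^{-\varepsilon}\le\lambda_j\le e^{\varepsilon}\text{ for }j\ge1\}.$$

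**Private Count Sketches.** The sketch $C\in\mathbf Z^b$ of [4] uses public hash functions $h$ and $s$. Each row $(\mathtt{id},y)\in D_S$ adds the sign $s(\mathtt{id},y)$ to bucket $h(\mathtt{id},y)$. Each bucket also receives independent noise $Z$ with $\Pr[Z=m]\propto e^{-\varepsilon|m|}$.

R reads one bit per row and label. It sets $z_{ij}=+1$ if $s(\mathtt{id}_i,j)\,C_{h(\mathtt{id}_i,j)}\ge1$, and $z_{ij}=-1$ otherwise. Call row $i$ *clean* if none of its $k$ pairs $(\mathtt{id}_i,j)$ shares a bucket with a different pair from $D_S\cup\{(\mathtt{id}_{i'},j')\}_{i',j'}$.

Given $h$ and $s$, the bits of clean rows are independent. Such a bit equals $+1$ with probability $e^\varepsilon/(1+e^\varepsilon)$ if $y_i=j$, and $1/(1+e^\varepsilon)$ otherwise. So the law $P(\cdot\mid y)$ of the bits of a clean row in state $y$ satisfies

$$P(z\mid y)=P(z\mid 0)\,\lambda^z_y,\qquad\text{where }\lambda^z_0=1,\ \lambda^z_j=e^{\varepsilon z_j}.\tag{1}$$

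The vectors $\lambda^z$ are exactly the vertices of $\Lambda$. This is why the count sketch will be optimal.

R can estimate the loss of a given function by

$$\hat L(f)=\frac1n\sum_i\langle\hat e_i,f_i\rangle,\qquad \hat e_{ij}=\tfrac12\bigl(1+z_{ij}\coth(\varepsilon/2)\bigr).$$

On clean rows $\mathbf E[\hat e_i]=e_{y_i}$. Minimizing $\hat L$ directly would require negative weights.

## 4 Method Overview

### 4.1 Intuition and alternative approaches

Take uniformly random binary labels and squared loss. Suppose $\mathcal F$ contains a perfect predictor and the constant prediction $1/2$. Here are some things R might try.

**Train on noisy labels.** The constant predictor loses $1/4$ per unit of weight. The perfect predictor loses $1$ on each wrong label, and privacy makes any guessed label wrong with probability at least $1/(1+e^{2\varepsilon})$. If $e^{2\varepsilon}<3$, the trainer prefers the constant on a large training set.

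**Shift the weights.** Adding the same amount to all $k$ weights of a row removes negative values. This is harmless for classification error. For squared loss it rewards predictions near $1/2$.

**Hope for a clean sample.** A small training set is sometimes labelled correctly by luck. But in a class of size $e^d$ it can take about $d$ rows to identify a good model, and luck on that many rows is exponentially rare.

**Solution: Learn from wrong answers.** Suppose the trainer returns a bad model. If its losses are correlated with the true labels, then it carries information that R can use in the next training set. R is stuck only when the good model is beaten by models that know nothing about the labels.

### 4.2 The two floors

In the following definition, $F_y$ is the average loss vector of a good model on rows in state $y$, and $G_y$ is that of a decoy.

**Definition 4.1.** A *configuration* is a distribution $\pi$ on $\mathcal Y$ together with points $F_y,G_y\in K$ for $y\in\mathcal Y$. Its *gap* is $\sum_y\pi_y\langle e_y,G_y-F_y\rangle$. It is *blind* if $G_y$ does not depend on $y$. It is a *disguise* if

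$$\sum_y\pi_y\lambda_y(F_y-G_y)\ge0\qquad\text{for all }\lambda\in\Lambda.\tag{2}$$

The *parallel floor* $\mu_{\rm par}$ is the largest gap of a disguise. The *sequential floor* $\mu_{\rm seq}$ is the largest gap of a blind disguise.

The gap measures how much worse the decoy really is. Condition (2) says that the decoy looks at least as good in expectation, whatever the sketch reveals about a row and whichever label R assigns to it. The maxima exist by compactness, and $0\le\mu_{\rm seq}\le\mu_{\rm par}\le1$.

## 5 Reaching the floors

### 5.1 Weighting one row

A *rule* is a map $\omega:\{\pm1\}^k\to[0,W]^k$ from a row's bits to its weights. Its mean in state $y$ is $\bar\omega_y=\sum_zP(z\mid y)\,\omega(z)$. An unbiased rule would have $\bar\omega_y=e_y$. When the trainer's answer has loss vector $\ell$ on this row, we measure the harm done by the bias as

$$R_y(\omega,\ell)=\max_{\ell'\in K}\langle e_y-\bar\omega_y,\ \ell-\ell'\rangle\in[0,B],\qquad B=1+kW.$$

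**Lemma 5.1.** *For every $\eta>0$ there is $W=W(\mathcal L,\varepsilon,\eta)>0$ such that, for every distribution $\pi$ on $\mathcal Y$, there are rules $\omega^\pi$ and $\tilde\omega^\pi$ with*

$$\max_{\ell\in K}\sum_y\pi_yR_y(\omega^\pi,\ell)\le\mu_{\rm seq}+\frac\eta4,\qquad \sum_y\pi_y\max_{\ell\in K}R_y(\tilde\omega^\pi,\ell)\le\mu_{\rm par}+\frac\eta4.$$

*If $K$ contains points with $\ell^+-\ell^-\ge\gamma\mathbf 1$ for some $\gamma>0$, then $W=2e^\varepsilon(1+e^\varepsilon)^k/\gamma$ works for every $\eta$.*

We fix one such pair of rules for each $\pi$. Finding a rule is a convex program in $k2^k$ variables, and a linear program if $\mathcal L$ is finite. It does not involve $\mathcal F$.

### 5.2 Retraining

R keeps a distribution over the possible states of each row. After every call, it shifts mass towards the states in which the last answer would have done the most harm.

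---

**Algorithm 1** `ReceiverRetrain`

Let $T=\lceil 8B^2\ln(k+1)/\eta^2\rceil$ and $\alpha=B^{-1}\sqrt{8\ln(k+1)/T}$.

1. Read the bits $z_i$ from the sketch. Let each $\pi_i^1$ be uniform on $\mathcal Y$.
2. For $t=1,\dots,T$:
   - Let $\omega_i^t=\omega^{\pi_i^t}$. Include each example $(x_i,j)$ independently with probability $\omega_i^t(z_i)_j/W$.
   - Run the trainer on this unweighted dataset, obtaining $f^t$.
   - Set $\pi_i^{t+1}(y)\propto\pi_i^t(y)\exp\bigl(\alpha R_y(\omega_i^t,f_i^t)\bigr)$.
3. Return the $f^t$ with the smallest $\hat L(f^t)$.

---

### 5.3 Analysis

**Theorem 5.2.** *Fix $\mathcal L$, $\varepsilon$ and $\eta\in(0,1)$. There is a constant $A$ with the following property. Let $D_R$, $D_S$ and $\mathcal F$ be arbitrary, with $|\mathcal F|\le e^d$, $d\ge1$ and $n\ge Ad$. Let S publish a private count sketch with $b\ge A(|D_S|+n)$ buckets and pairwise independent $h$. Then each of the following holds with probability at least $0.99$.*

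*(a) Algorithm 1, which makes $T$ calls, has excess at most $\mu_{\rm seq}+\eta$.*

*(b) One call on an unweighted dataset gives excess at most $\mu_{\rm par}+\eta$.*

*(c) At most $e^{Ad}$ parallel calls give excess at most $\eta$. So does one call with signed weights.*

The proofs are in Appendix B. The number $T$ does not depend on $n$ or $d$. Under the last condition of Lemma 5.1 it is $O(1/\eta^2)$. As in [4], we regard $k$ as small, and our constants can be exponential in it.

## 6 Going below the floors

**Theorem 6.1.** *For every $k$ and $\eta\in(0,1)$ there is $c>0$ with the following property. Fix $\mathcal L$ and $\varepsilon$, and suppose $c^{-1}\ln(2n)\le d\le cn$. There is a dataset $D_R$ with $n$ rows and a joint distribution over datasets $D_S$ with $|D_S|\le n$, classes $\mathcal F$ with $|\mathcal F|\le e^d$, and trainers, such that for every $\varepsilon$-differentially private sender:*

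*(a) A receiver making at most $e^{cd}$ calls outputs a member of $\mathcal F$ with excess less than $\mu_{\rm seq}-\eta$ with probability at most $0.01$.*

*(b) For another such distribution, the same holds for parallel receivers with $\mu_{\rm par}$ in place of $\mu_{\rm seq}$.*

The proof is in Appendix C. It plants one good model among exponentially many random decoys. Condition (2) says that the good model has no advantage in expectation, so it can win a call only through a lucky fluctuation. We show that some decoy is almost always luckier, whether R spreads its weight evenly, concentrates it on a few rows, or uses many scales.

The proof of (a) gives two further conclusions. First, with high probability the trainer's answers agree with those of a simulation that never sees the labels, so they are of no more use for building an ensemble. Second, the bound still holds if S and R interact, provided R's view of the interaction is $\varepsilon$-differentially private and only R has the trainer.

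## 7 Examples

The proofs for this section are in Appendix D.

### 7.1 Losses that need no negative weights

Call $\mathcal L$ *balanced* if there is a vector $a$ with strictly positive entries such that $\langle a,\ell\rangle$ is the same for all $\ell\in\mathcal L$.

**Theorem 7.1.** *For general joins and every $\varepsilon>0$, a balanced loss has $\mu_{\rm par}=0$, and every other loss has $\mu_{\rm seq}>0$.*

So reaching arbitrarily small excess takes either one call or exponentially many. Classification error is balanced. Binary classification with an option to abstain at cost below $1/2$ is not.

### 7.2 Computing the floor

**Proposition 7.2.** *Consider complete joins with $k\ge2$, and put $\beta=e^{2\varepsilon}$. Suppose $\mathcal L$ is invariant under permuting the labels and contains the vectors $\mathbf 1-e_j$. Let $m_-$ and $m_+$ be the least and greatest values of $\langle\mathbf 1,\ell\rangle$ on $\mathcal L$. Then*

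$$\min\Bigl\{\frac{k-1}{\beta+k-1},\ \frac{k-1-m_-}{\beta-1}\Bigr\}\ \le\ \mu_{\rm seq}\ \le\ \min\Bigl\{\frac{k-1}{\beta+k-1},\ \frac{m_+-m_-}{\beta-1}\Bigr\}.$$

*For $\mathcal L=[0,1]^k$ we also have $\mu_{\rm par}=\min\{1,(k-1)/\beta\}$.*

The two bounds coincide in each of the following cases.

**Squared loss.** Predicting a probability vector $p$ costs $\frac12\|p-e_y\|_2^2$. Here $m_+=k-1$ and $m_-=(k-1)/2$, so

$$\mu_{\rm seq}=\min\Bigl\{\frac{k-1}{\beta+k-1},\ \frac{k-1}{2(\beta-1)}\Bigr\}.$$

**Arbitrary bounded losses.** For $\mathcal L=[0,1]^k$ we get $\mu_{\rm seq}=(k-1)/(\beta+k-1)<\mu_{\rm par}$. With $k=10$ and $\varepsilon=1$, the parallel floor is the trivial value $1$, while the sequential floor is about $0.549$.

**Capped cross-entropy.** The experiments in [4] use the loss $-\ln\max\{p_y,10^{-4}\}$. After dividing by $\ln10^4$, the uniform prediction shows that $m_-\le k\ln k/\ln10^4$. At $\varepsilon=1$ the first term of each minimum is the smaller one, both for $k=2$ and for $k=10$. In the original units, the floor is about $1.10$ nats for $k=2$ and $5.06$ nats for $k=10$. Uniform guessing loses only $0.69$ and $2.30$ nats. So at these parameters no scheme using subexponentially many nonnegative calls, including one based on the difference sketch, has a useful guarantee for all classes.

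**Future Work.** Our lower bound concerns worst-case classes accessed through a trainer. It does not prevent good results on a particular class, or the use of gradients. It would be interesting to find a natural class for which training with nonnegative weights takes polynomial time, yet training from any private sketch is computationally hard. The exact floor for a fixed number of rounds greater than one is also open.

# Appendices

## A Standard Tools

Besides Hoeffding's inequality, Carathéodory's theorem and the minimax theorem, we use the following.

**Multiplicative weights** [3, Thm. 2.2]. Let $r^1,\dots,r^T\in[0,B]^{\mathcal Y}$ be any sequence. Let $\pi^1$ be uniform and $\pi^{t+1}(y)\propto\pi^t(y)e^{\alpha r^t_y}$. Then for every $y$,

$$\sum_t r^t_y\le\sum_t\langle\pi^t,r^t\rangle+\frac{\ln|\mathcal Y|}{\alpha}+\frac{\alpha TB^2}{8}.$$

**Azuma's inequality.** If $|X_i|\le c_i$ and $\mathbf E[X_i\mid X_1,\dots,X_{i-1}]\ge0$, then $\Pr[\sum X_i\le-u]\le\exp(-u^2/(2\sum c_i^2))$ for $u>0$.

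**Paley–Zygmund inequality.** If $X\ge0$ and $0<\mathbf E X^2<\infty$, then $\Pr[X\ge\frac12\mathbf EX]\ge(\mathbf EX)^2/(4\,\mathbf EX^2)$.

**Sauer's lemma for halfspaces.** Closed halfspaces cut at most $(m+1)^{D+1}$ subsets from a set of $m$ points in $\mathbf R^D$.

**Stiemke's lemma.** For a subspace $V\subseteq\mathbf R^k$, either $V^\perp$ contains a strictly positive vector or $V$ contains a nonzero nonnegative vector.

## B Reaching the floors: Proof of Theorem 5.2

### B.1 Proof of Lemma 5.1

We treat both claims together. For the first, let $\mu=\mu_{\rm seq}$ and allow only blind configurations. For the second, let $\mu=\mu_{\rm par}$ and allow all configurations.

For a configuration, put

$$v_z=\sum_y\pi_y\lambda^z_y(F_y-G_y),\qquad \mathrm{viol}=\sum_zP(z\mid0)\,\|v_z^-\|_1,$$

where $v^-$ denotes the negative part. The $\lambda^z$ are the vertices of $\Lambda$, so $\mathrm{viol}=0$ exactly for disguises. For a rule $\omega$, equation (1) gives

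$$J:=\sum_y\pi_y\langle e_y-\bar\omega_y,\ G_y-F_y\rangle=\mathrm{gap}+\sum_zP(z\mid0)\,\langle\omega(z),v_z\rangle .$$

Hence $\min_\omega J=\mathrm{gap}-W\cdot\mathrm{viol}$. We claim that for large enough $W$, every allowed configuration satisfies

$$\mathrm{gap}-W\cdot\mathrm{viol}\le\mu+\eta/4.\tag{3}$$

The allowed configurations with gap at least $\mu+\eta/4$ form a compact set that contains no disguise. So $\mathrm{viol}\ge\kappa$ on this set for some $\kappa>0$. Gaps are at most $1$, so any $W\ge1/\kappa$ gives (3).

Now fix $\pi$. The function $J$ is affine in $\omega$ and affine in $(F,G)$, and both range over compact convex sets. By the minimax theorem, a single rule $\omega$ has $J\le\mu+\eta/4$ for all allowed $(F,G)$. Maximizing over the $F_y$ turns $J$ into $\sum_y\pi_yR_y(\omega,G_y)$. Maximizing over a common $G_y$ gives the first claim, and maximizing over separate $G_y$ gives the second.

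It remains to check (3) for the explicit $W$. Since $P(z\mid0)\ge(1+e^\varepsilon)^{-k}$, each entry of each $v_z$ is at least $-(1+e^\varepsilon)^k\,\mathrm{viol}$. Put $\theta=W\cdot\mathrm{viol}/2$. Replace $F_y$ by $(F_y+\theta\ell^+)/(1+\theta)$ and $G_y$ by $(G_y+\theta\ell^-)/(1+\theta)$. Before the division by $1+\theta$, this adds at least $\theta e^{-\varepsilon}\gamma=(1+e^\varepsilon)^k\,\mathrm{viol}$ to each entry of $v_z$. The result is therefore an allowed disguise, and its gap is at least $(\mathrm{gap}-\theta)/(1+\theta)$. So

$$\mathrm{gap}\le\mu+\theta(1+\mu)\le\mu+W\cdot\mathrm{viol}.\qquad\square$$

### B.2 Proof of Theorem 5.2

**Collisions and estimates.** Each row is unclean with probability at most $k(|D_S|+kn)/b$. By Markov's inequality, except with probability $1/300$ the fraction of unclean rows is at most

$$\zeta=300k(|D_S|+kn)/b.$$

Fix hash functions for which this holds. Apply Hoeffding's inequality to the clean rows, with a union bound over $\mathcal F$. Except with probability $1/300$,

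$$\max_{f\in\mathcal F}|\hat L(f)-L(f)|\le k\coth(\varepsilon/2)\left(\sqrt{\frac{d+\ln600}{2n}}+\zeta\right)\le\frac\eta8,\tag{4}$$

where the last step holds for large $A$.

**Part (a).** Let $u_i^t\in\{0,W\}^k$ be $W$ times the indicator vector of the labels included for row $i$ in round $t$. Let $\bar u_i^t$ be the mean of the rule $\omega_i^t$ in state $y_i$, and write $\Delta_i^t=f_i^t-(f_{\rm opt})_i$. The trainer guarantees $\sum_i\langle u_i^t,\Delta_i^t\rangle\le0$. Therefore

$$
\begin{aligned}
n\bigl(L(f^t)-L(f_{\rm opt})\bigr)&\le\sum_i\langle e_{y_i}-u_i^t,\Delta_i^t\rangle\\
&\le\sum_iR_{y_i}(\omega_i^t,f_i^t)+E_t,\qquad E_t=\sum_i\langle\bar u_i^t-u_i^t,\Delta_i^t\rangle.
\end{aligned}\tag{5}
$$

To bound $E_t$, draw in advance a uniform random number for each inclusion decision. The rules $\omega_i^t$ depend on the sketch only through $f^1,\dots,f^{t-1}$. So for a *fixed* sequence in $\mathcal F^T$, the terms of $E_t$ from clean rows are independent and centered, and each lies in an interval of length $kW$. Each unclean row contributes at most $kW$. Take a union bound over all sequences and all $t$. Except with probability $1/300$,

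$$\max_t\frac{E_t}n\le kW\left(\sqrt{\frac{Td+\ln(300T)}{2n}}+\zeta\right)\le\frac\eta4\tag{6}$$

for large $A$.

Next fix a row $i$, and apply the multiplicative weights bound with $r_y^t=R_y(\omega_i^t,f_i^t)$. Lemma 5.1 gives $\langle\pi_i^t,r^t\rangle\le\mu_{\rm seq}+\eta/4$, whatever the trainer returns. The bound holds for every state, and in particular for the unknown state $y_i$:

$$\frac1T\sum_tR_{y_i}(\omega_i^t,f_i^t)\le\mu_{\rm seq}+\frac\eta4+B\sqrt{\frac{\ln(k+1)}{2T}}\le\mu_{\rm seq}+\frac\eta2.$$

Averaging (5) over $t$ shows that some $f^t$ has excess at most $\mu_{\rm seq}+3\eta/4$. By (4), the final selection adds at most $\eta/4$.

**Part (b).** Let $\pi$ be the empirical distribution of the states. The vector $\frac1n\sum_i\hat e_i$ estimates $(\pi_1,\dots,\pi_k)$, and these determine $\pi$. R rounds the estimate to the nearest point $\hat\pi$ of a fixed, sufficiently fine, finite grid of distributions. Hoeffding's inequality, used as in (4), gives $\|\hat\pi-\pi\|_1\le\eta/(4B)$ except with probability $1/300$, for large $A$.

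R performs one round with the rule $\tilde\omega^{\hat\pi}$ on every row and outputs the answer. Inequality (5) still holds. So does $E_1\le\eta n/4$, by the argument for (6) with a union bound over the grid and $\mathcal F$. By Lemma 5.1, the excess is at most

$$\sum_y\pi_y\max_{\ell\in K}R_y(\tilde\omega^{\hat\pi},\ell)+\frac\eta4\le\mu_{\rm par}+\frac\eta4+B\|\hat\pi-\pi\|_1+\frac\eta4\le\mu_{\rm par}+\eta.$$

**Part (c).** R samples $m=\lceil8(d+\ln600)/\eta^2\rceil$ rows with replacement. Except with probability $1/300$, every $f\in\mathcal F$ has true average loss on the sample within $\eta/4$ of $L(f)$. R calls the trainer once for each of the at most $(k+1)^m$ assignments of states to the sample. The correct assignment yields excess at most $\eta/2$, and selecting by $\hat L$ adds at most $\eta/4$. With signed weights, R minimizes $\hat L$ in one call and applies (4). $\square$

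## C Going below the floors: Proof of Theorem 6.1

### C.1 The instance

Let $\mu$ be the relevant floor. We may assume $\mu>\eta$. Take a disguise with gap $\mu$, blind in case (a).

By Carathéodory's theorem, each $F_y$ and $G_y$ is the mean of a distribution on at most $k+1$ points of $\mathcal L$. In case (a), use the same distribution for all the $G_y$. Let $\mathcal L_0$ be the union of the supports, so $2\le|\mathcal L_0|\le2(k+1)^2$.

Mix each of these distributions with weight $\eta/2$ of the uniform distribution on $\mathcal L_0$. Call the results $\varphi_y$ and $\psi_y$, and from now on let $F_y$ and $G_y$ denote their respective means. Each difference $F_y-G_y$ has been multiplied by $1-\eta/2$. So (2) still holds, and the gap is at least $\mu-\eta/2$. Under each distribution, every point of $\mathcal L_0$ has probability at least

$$q=\frac{\eta}{4(k+1)^2}.$$

Let the feature space be $\{1..n\}$, with $x_i=i$. Draw the states $\mathbf y=(y_1,\dots,y_n)$ independently from $\pi$, and let $D_S=\{(\mathtt{id}_i,y_i):y_i\ne0\}$. Given $\mathbf y$, draw the following, with all rows independent:

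- one *planted* function $f^*$, with $f_i^*\sim\varphi_{y_i}$;
- $N=\lfloor e^d\rfloor-1$ *decoys* $g$, each with $g_i\sim\psi_{y_i}$.

These functions form $\mathcal F$. The trainer returns the first decoy of least weighted loss, unless $f^*$ is strictly better, in which case it returns $f^*$.

Let $C$ denote everything S publishes. Condition on $C$ and on $(y_j,f_j^*)$ for all $j\ne i$. By Bayes' rule and privacy, $y_i$ then has probabilities proportional to $\pi_y\lambda_y$ for some $\lambda\in\Lambda$. (If $C$ is continuous, use densities; only finitely many datasets are involved.) By (2),

$$\mathbf E\bigl[f_i^*-G_{y_i}\ \big|\ C,\ (y_j,f_j^*)_{j\ne i}\bigr]\ge0.\tag{7}$$

### C.2 A single call

**Lemma C.1.** *Let $r\ge1$ be an integer. For each call $w$ there is a threshold $\tau(w,\mathbf y)$ such that*

*(i) a decoy $g$ satisfies $\Pr[\langle w,g\rangle\le\tau(w,\mathbf y)\mid\mathbf y]\ge(q^2/32)^r$;*

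*(ii) $\Pr[\langle w,f^*\rangle<\tau(w,\mathbf y)\mid C]\le\exp(-q^2r/128)$.*

*Proof.* Let $m_i$ and $m_i+a_i$ be the minimum and maximum of $\langle w_i,\ell\rangle$ over $\ell\in\mathcal L_0$. Order the rows so that $a_1\ge a_2\ge\cdots$, and put $a_i=0$ for $i>n$.

If $a_r=0$, take $\tau=\sum_im_i$. A decoy attains this minimum with probability at least $q^r$, and no function goes below it. So assume $t:=a_r>0$.

*Defining the threshold.* We cap the influence of the heaviest rows. Let $\theta_i=t/a_i$ for $i\le r$ and $\theta_i=1$ for $i>r$. Define

$$\Phi(f)=\sum_i\Bigl(m_i+\theta_i\bigl(\langle w_i,f_i\rangle-m_i\bigr)\Bigr),\qquad\sigma^2=\sum_i(\theta_ia_i)^2 .$$

For $f\in\mathcal L_0^n$ we have $\Phi(f)\le\langle w,f\rangle$, with equality if $f$ attains $m_i$ on all rows $i\le r$. Let $\bar\Phi=\mathbf E[\Phi(g)\mid\mathbf y]$, and set

$$\tau=\bar\Phi-\frac q8\sqrt r\,\sigma .$$

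*Proof of (ii).* We have $\Phi(f^*)-\bar\Phi=\sum_iX_i$, where $X_i=\theta_i\langle w_i,f_i^*-G_{y_i}\rangle$ and $|X_i|\le\theta_ia_i$. Since $w_i\ge0$, inequality (7) gives $\mathbf E[X_i\mid C,X_1,\dots,X_{i-1}]\ge0$. This is the only use of the sign of the weights. Azuma's inequality bounds $\Pr[\Phi(f^*)<\tau\mid C]$ by $\exp(-q^2r/128)$. Since $\langle w,f^*\rangle\ge\Phi(f^*)$, (ii) follows.

*Proof of (i).* Fix $\mathbf y$. With probability at least $q^r$, the decoy attains $m_i$ on all rows $i\le r$. Because $\langle w_i,G_{y_i}\rangle\ge m_i+qa_i$, each of these rows then contributes at most $-qt$ to $\Phi(g)-\bar\Phi$.

Split the remaining rows into $r$ groups, where group $j$ consists of rows $r+j,\,2r+j,\dots$. Put $\rho^2=\frac1r\sum_{i>2r}a_i^2$. Because the $a_i$ are nonincreasing, every group has $\sum a_i^2\ge\rho^2$. For the same reason $\sigma^2\le r(2t^2+\rho^2)$, so

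$$\sqrt r\,\sigma\le r(2t+\rho).\tag{8}$$

Fix a group. Its contribution to $\Phi(g)-\bar\Phi$ is $Z=\sum Z_i$, where the $Z_i=\langle w_i,g_i-G_{y_i}\rangle$ are independent and centered, with $|Z_i|\le a_i$. Both extreme values of $Z_i$ have probability at least $q$, so its variance $v_i$ is at least $qa_i^2/2$. Hence $\mathbf EZ_i^4\le a_i^2v_i\le(2/q)v_i^2$. Writing $V=\sum v_i$ and using $2/q\ge3$, we get

$$V\ge q\rho^2/2,\qquad\mathbf EZ^4\le(2/q)V^2.$$

We claim that $\Pr[Z\le-q\rho/8]\ge q/32$. If $V=0$, then $Z=\rho=0$ and the claim is trivial. Otherwise, Hölder's inequality gives

$$\mathbf EZ^-=\tfrac12\mathbf E|Z|\ge\tfrac12V^{3/2}(\mathbf EZ^4)^{-1/2}\ge\sqrt{qV/8}\ge q\rho/4 .$$

Since $\mathbf E(Z^-)^2\le V$, the Paley–Zygmund inequality applied to $Z^-$ proves the claim.

The groups and the first $r$ rows are independent. With probability at least $q^r(q/32)^r$, all these events occur. In that case (8) gives

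$$\langle w,g\rangle=\Phi(g)\le\bar\Phi-rqt-rq\rho/8\le\tau.\qquad\square$$

### C.3 Many calls

Take $r=\lfloor d/(2\ln(32/q^2))\rfloor$, so that $(q^2/32)^r\ge e^{-d/2}$. Define the *decoy run* to be the execution in which every call is answered by the first decoy of least weighted loss, with the same sketch and the same coins for R. We bound the probabilities of four bad events.

**1. For some call $w$, no decoy has $\langle w,g\rangle\le\tau(w,\mathbf y)$.** Fix $\mathbf y$. The sets $\{g\in\mathcal L_0^n:\langle w,g\rangle\le\tau(w,\mathbf y)\}$ are cut out by halfspaces in $\mathbf R^{nk}$. By Sauer's lemma there are at most $(|\mathcal L_0|^n+1)^{nk+1}=e^{O_k(n^2)}$ of them. By Lemma C.1(i), each is missed by all the decoys with probability at most $\exp(-Ne^{-d/2})$. So this event has probability at most $\exp(O_k(n^2)-Ne^{-d/2})$.

**2. Some call $w$ of the decoy run has $\langle w,f^*\rangle<\tau(w,\mathbf y)$.** In case (b), the calls are determined by $C$ and R's coins. In case (a), they are determined by $C$, R's coins and the decoys, and blindness makes the decoys independent of $(\mathbf y,f^*,C)$. In either case, conditioning on these variables fixes all the calls and leaves the law of $(\mathbf y,f^*)$ given $C$ unchanged. By Lemma C.1(ii), this event has probability at most $\exp(cd-q^2r/128)$.

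**3. The decoy run outputs $f^*$.** Given $\mathbf y$, the output of the decoy run is independent of $f^*$. Each row of $f^*$ takes any particular value with probability at most $1-q$. So this event has probability at most $(1-q)^n$.

**4. Some decoy has $L(g)-L(f^*)<\mu-\eta$.** This difference is an average of $n$ independent variables in $[-1,1]$. Their mean is the gap, which is at least $\mu-\eta/2$. By Hoeffding's inequality and a union bound, this event has probability at most $\exp(d-\eta^2n/8)$.

If $c=c(k,\eta)$ is small enough and $c^{-1}\ln(2n)\le d\le cn$, then $r\ge1$ and each of the four probabilities is at most $1/400$.

Suppose none of the events occurs. Since events 1 and 2 fail, $f^*$ does not strictly beat the best decoy on any call of the decoy run. By induction on the calls, the real run equals the decoy run. Since event 3 fails, the output is not $f^*$. So if the output belongs to $\mathcal F$, it is a decoy. Since event 4 fails, its excess is at least $\mu-\eta$. $\square$

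For the interactive version of (a), fix R's coins and the decoys, and let $C$ be the transcript of the decoy run. This transcript is an $\varepsilon$-differentially private function of $D_S$, so the same proof applies.

## D Examples: Proofs for Section 7

### D.1 Proof of Theorem 7.1

Suppose $\mathcal L$ is balanced by the vector $a$. In any disguise, the left side of (2) is nonnegative and orthogonal to $a$. It is therefore zero for every $\lambda\in\Lambda$. Varying $\lambda_j$ alone gives $\pi_j(F_j-G_j)=0$ for each $j\ge1$, so the gap is zero.

Suppose $\mathcal L$ is not balanced. By Stiemke's lemma, the span of $K-K$ contains a vector $v\ge0$ with $v_j>0$ for some $j$. Let $g$ be a point in the relative interior of $K$, and let $\pi$ be uniform on $\{0,j\}$. Set every $G_y=g$, and set

$$F_j=g-\theta v,\qquad F_0=g+\theta e^\varepsilon v,$$

with $\theta>0$ small enough that both points lie in $K$. The other $F_y$ play no role. The left side of (2) is $\frac\theta2(e^\varepsilon-\lambda_j)v\ge0$. So this is a blind disguise, and its gap is $\theta v_j/2>0$. $\square$

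### D.2 Proof of Proposition 7.2

**Upper bounds.** Take a disguise, and let $D_{yj}$ be coordinate $j$ of $F_y-G_y$. Apply (2) with $\lambda_j=e^\varepsilon$ and $\lambda_y=e^{-\varepsilon}$ for the other labels. Coordinate $j$ gives

$$-\beta\pi_jD_{jj}\le\sum_{y\ne j}\pi_yD_{yj}.\tag{9}$$

The gap is $-\sum_j\pi_jD_{jj}$. Adding $\pi_jD_{jj}$ to both sides of (9) and summing over $j$ gives $(\beta-1)\,\mathrm{gap}\le m_+-m_-$.

Now suppose the disguise is blind, with $G_y=g$, and put $\delta_j=-D_{jj}\le g_j$. For $y\ne j$ we have $D_{yj}\le1-g_j\le1-\delta_j$. So (9) gives $\beta\pi_j\delta_j\le(1-\pi_j)(1-\delta_j)$, and hence

$$\pi_j\delta_j\le\chi(\pi_j),\qquad\text{where }\chi(p)=\frac{p(1-p)}{1+(\beta-1)p}.$$

We have $\chi''(p)=-2\beta/(1+(\beta-1)p)^3<0$. By concavity, the gap is at most $k\chi(1/k)=(k-1)/(\beta+k-1)$.

**Lower bound.** Let $\pi$ be uniform and $p=\beta/(\beta+k-1)$. Put $\theta=\min\{1,(k-1-m_-)/(kp-1)\}$ and

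$$F_y=\Bigl(1-\frac{1-\theta}k\Bigr)\mathbf 1-\theta e_y,\qquad G_y=\Bigl(1-\frac{1-\theta}k-\theta p\Bigr)\mathbf 1 .$$

Each $F_y$ is a convex combination of the vectors $\mathbf 1-e_j$. The coordinates of $G_y$ are equal and sum to $k-1-\theta(kp-1)\in[m_-,k-1]$, so $G_y\in K$ by symmetry and convexity. Every $\lambda\in\Lambda$ satisfies $\lambda_j\le p\sum_{y\ge1}\lambda_y$, which gives (2). The gap is

$$\theta(1-p)=\min\Bigl\{\frac{k-1}{\beta+k-1},\ \frac{k-1-m_-}{\beta-1}\Bigr\}.$$

**The parallel floor for $[0,1]^k$.** Using $D_{yj}\le1$ in (9) and summing over $j$ gives $\mathrm{gap}\le(k-1)/\beta$. Every gap is also at most $1$. Conversely, let $\nu=\min\{1,(k-1)/\beta\}$, and take $\pi$ uniform, $F_y=\mathbf 1-e_y$ and $G_y=\nu e_y$. Each coordinate of the left side of (2) is at least $\frac1k\bigl((k-1)e^{-\varepsilon}-\nu e^\varepsilon\bigr)\ge0$, and the gap is $\nu$. $\square$
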